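# GREEDY AND RANDOMIZED ALLOCATION FOR BANDITS WITH COVARIATES: EXACT CONDITIONS FOR STRONG UNIVERSAL CONSISTENCY

Claude

*Autonomous unpublished manuscript*

We determine how much randomization the allocation rule of Yang and Zhu (2002) needs. The covariate distribution and the dimension $d$ are arbitrary, and the rewards need only be integrable. Consider nested histograms of width $h_n$ and exploration probabilities $\pi_n\to0$. If arms with no observation in the current cell are ranked first, the rule is strongly consistent for all such problems if and only if $h_n\to0$, $nh_n^d\to\infty$ and $\sum\pi_n=\infty$. For atomless covariates the last condition can be dropped, so that greedy allocation is consistent. If empty cells receive a finite value instead, the exact condition is $\sum\pi_nh_n^d=\infty$, provided that $h_n\to0$, $\pi_n$ is monotone and $nh_n^d$ grows polynomially. Both results rest on a general theorem that does not require consistent estimation of the reward functions.

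*AMS subject classifications.* 62L05, 62G20.

*Key words and phrases.* Bandits with covariates, greedy allocation, universal consistency, histogram, random time change.

**1. Introduction.** In a bandit problem with covariates, the best arm depends on a variable observed before each decision. Yang and Zhu (2002) began the nonparametric study of this problem. Their rule pulls the arm with the largest estimated mean reward, except that each other arm is pulled with a small probability $\pi_n$. They proved that the rule is strongly consistent when all the estimates converge uniformly. For histograms they verified this under the condition

$$nh_n^d\pi_n^2/\log n\to\infty, \tag{1}$$

assuming continuous mean rewards, a design density bounded above and below, and errors with exponential moments.

Later consistency theorems for this rule also tie $\pi_n$ to the bandwidth; see Qian and Yang (2016) for kernels and Arya and Yang (2020) for delayed rewards. Rates for other rules under smoothness assumptions were obtained by Rigollet and Zeevi (2010), Perchet and Rigollet (2013), Hu, Kallus and Mao (2022) and Gur, Momeni and Wager (2022). The most general consistency theorem we know is due to Blanchard, Hanneke and Jaillet (2023). Their rule combines many exploring bandit learners and is consistent for all bounded rewards, even under dependent covariates. For unbounded rewards they impose no integrability over the covariate, and they show that consistency is then attainable only for covariate sequences with finitely many values. Without exploration, positive results are known for linear models with diverse covariates [Kannan, Morgenstern, Roth, Waggoner and Wu (2018) and Bastani, Bayati and Khosravi (2021)]. Slivkins, Xu and Zuo (2025) showed that greedy least squares typically fails for Lipschitz rewards on a finite covariate set, and they suggested that its success requires a parametric structure.

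We give necessary and sufficient conditions for the rule of Yang and Zhu, with nested histograms, to be strongly consistent for every distribution with integrable rewards. Continuity, the design density and all moments beyond the first are dispensed with. In particular, suppose that the covariates are atomless and that an arm is tried whenever it has no data in the current cell. Then no randomization is needed, and the conditions on $h_n$ are the classical ones for histogram classification with full feedback [Devroye, Györfi and Lugosi (1996), Chapter 6]. To our knowledge, this is the first universal consistency theorem for greedy allocation.

The proof has two parts. An arm that has often been chosen near a point is well estimated there, so the quality of the chosen arm rarely deteriorates. Also, shrinking the cell discards old observations and gives a neglected arm a new chance. Each chance succeeds with positive probability because a random walk with positive drift may stay positive forever, a fact used by Bayati, Hamidi, Johari and Khosravi (2020) for greedy play with many arms. To separate the data from the decisions we use a random time change in the spirit of Kurtz (1980) and Mandelbaum (1987), with one clock for each arm and each covariate value.

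Sections 2–4 describe the problem, the strategy and the estimates. Section 5 contains the general theorem and Section 6 the exact conditions. Section 7 treats nonnested histograms and nearest neighbors, and Section 8 concludes. Technical lemmas are in the Appendix.

**2. Problem setup.** There are $\ell\ge2$ arms. The vectors $(X_t,Y_{1,t},\dots,Y_{\ell,t})$, $t\ge1$, are independent. Each $X_t$ has law $\mu$ on $[0,1]^d$, and $E(Y_{i,t}\mid X_t)=f_i(X_t)$ with $f_i\in L_1(\mu)$. In round $t$ we see $X_t$, select an arm $I_t$ and observe only $Y_{I_t,t}$. Put $f^*=\max_if_i$. We speak of an *i.i.d. problem* if the vectors are copies of one vector $(X,Y_1,\dots,Y_\ell)$ with $E|Y_i|<\infty$ for all $i$.

DEFINITION. A rule is *strongly consistent* if

$$\frac1n\sum_{t=1}^n\big(f^*(X_t)-f_{I_t}(X_t)\big)\to0\quad\text{a.s.}$$

It is *strongly universally consistent* if this holds for every i.i.d. problem.

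REMARK 1. When $Ef^*(X_1)>0$, strong consistency is equivalent to the criterion of Yang and Zhu, namely $\sum_{t\le n}f_{I_t}(X_t)/\sum_{t\le n}f^*(X_t)\to1$ a.s.

**3. The allocation strategy.** Throughout, $0\le\pi_n<1/(\ell-1)$ and $\pi_n\to0$. The rule $\delta_\pi$ below is that of Yang and Zhu, except that $\pi_n$ may vanish.

STEP 1. In rounds $n\le\ell$, pull arm $n$ and put $g_n\equiv n$.

STEP 2. In each round $n>\ell$, compute estimates $\hat f_{i,n}$ from rounds $1,\dots,n-1$. The *leader* $g_n(x)$ is the smallest index maximizing $\hat f_{i,n}(x)$.

STEP 3. Pull $g_n(X_n)$ with probability $1-(\ell-1)\pi_n$ and each other arm with probability $\pi_n$.

The choice $\pi_n\equiv0$ is called *greedy*. Let $p_{i,n}(x)$ be the probability of pulling arm $i$, given the past and $X_n=x$. With $\kappa=\inf_n\{1-(\ell-1)\pi_n\}>0$, we have $p_{i,n}(x)\ge\kappa$ when $i$ is the leader, and $p_{i,n}(x)\ge\kappa\pi_n$ for all $i$ when $n>\ell$.

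**4. Regression procedures.** Fix a default value $c\in(0,\infty]$.

4.1. *Histograms.* Let $1/h_n$ be an integer, and partition $[0,1]^d$ into cubic cells of side $h_n$. Let $A_n(x)$ be the cell containing $x$. Then $\hat f_{i,n}(x)$ is the average reward over the rounds $t<n$ with $I_t=i$ and $X_t\in A_n(x)$. If there are none, it equals $c$. The histograms are *nested* if each partition refines the preceding one, as happens for nonincreasing dyadic widths.

4.2. *Nearest neighbors.* Take the $N_n$ points among $X_1,\dots,X_{n-1}$ closest to $x$ in Euclidean distance. Then $\hat f_{i,n}(x)$ is the average reward over those at which arm $i$ was pulled. If there are none, it equals $c$.

Yang and Zhu take $c$ finite. The choice $c=\infty$ applies Step 1 locally: an arm with no relevant data is ranked first.

**5. Consistency of the strategy.** Let

$$w_{i,n}(x)=\#\{t<n:g_t(x)=i\}.$$

Our assumptions involve a test point and a sequence of times running backward. Let $s_n(x)$ be nonrandom integers, measurable in $x$, such that $1\le s_n(x)\le n$ and $s_n(x)\to\infty$ for $\mu$-a.e. $x$. In the applications, $s_n(x)$ is roughly the time at which the neighborhood of $x$ reached its present order of size.

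Let $\xi\sim\mu$ and let $U_1,U_2,\dots$ be uniform on $(0,1)$, all independent. Write $Q$ for their joint law. The data are held fixed when $Q$ is applied. Define

$$T_1=\lceil nU_1\rceil,\qquad T_{j+1}=\lceil s_{T_j}(\xi)U_{j+1}\rceil .$$

Each $T_j$ tends to infinity with $n$, $Q$-almost surely.

ASSUMPTION A. For all $i,j$ and all $\epsilon,\eta>0$, almost surely,

$$\lim_{n\to\infty}Q\big\{w_{i,T_j}(\xi)\ge\eta s_{T_j}(\xi),\ |\hat f_{i,T_j}(\xi)-f_i(\xi)|>\epsilon\big\}=0 .$$

ASSUMPTION B. For every $\epsilon>0$, almost surely,

$$\lim_{L\to\infty}\limsup_{n\to\infty}Q\Big\{\max_i\hat f_{i,T_j}(\xi)<f^*(\xi)-\epsilon\text{ for all }j\le L\Big\}=0 .$$

Assumption A asks for accuracy only where an arm has often led. Assumption B says that the best reward is not underestimated at every one of many scales.

THEOREM 1. *For any regression procedure, Assumptions* A *and* B *imply that $\delta_\pi$ is strongly consistent.*

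REMARK 2. Uniform convergence of all the estimates implies both assumptions with $s_n=n$. Thus Theorem 1 contains Theorem 1 of Yang and Zhu (2002).

PROOF OF THEOREM 1. Fix a realization on which the assumptions hold for all rational $\epsilon$ and $\eta$. We omit the argument $\xi$ and put $G_j=g_{T_j}$.

Given $\xi,T_1,\dots,T_{j-1}$, the time $T_j$ is uniform on a set $\{1,\dots,s\}$, where $s\to\infty$ with $n$. For $t\le s$ we have $s_t\le s$. Hence, for each $i$, at most $\eta s+1$ of these times satisfy both $g_t=i$ and $w_{i,t}<\eta s_t$. It follows that

$$Q\{w_{G_j,T_j}<\eta s_{T_j}\}\le\ell\eta+o(1).$$

Next, an arm with $w_{i,T_j}<\eta s_{T_j}$ leads in at most $\eta s_{T_j}+1$ of the rounds $1,\dots,s_{T_j}$. Therefore

$$Q\{w_{G_{j+1},T_j}<\eta s_{T_j}\}\le\ell\eta+o(1).$$

Fix $\epsilon$ and $L$. Since $\eta$ is arbitrary, Assumption A shows that, with $Q$-probability tending to 1, the estimates of both $G_j$ and $G_{j+1}$ at time $T_j$ are correct to within $\epsilon/L$ for all $j\le L$. As $G_j$ leads at time $T_j$, this gives

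$$f_{G_j}\ge f_{G_{j+1}}-2\epsilon/L,\qquad f_{G_j}\ge\max_i\hat f_{i,T_j}-\epsilon/L .$$

If, in addition, $\max_i\hat f_{i,T_j}\ge f^*-\epsilon$ for some $j\le L$, then $f_{G_1}\ge f^*-3\epsilon$. By Assumption B, $f^*-f_{G_1}\to0$ in $Q$-probability. This difference is at most $\Delta=\max_if_i-\min_if_i\in L_1(\mu)$, so

$$\frac1n\sum_{t\le n}\int\big(f^*(x)-f_{g_t(x)}(x)\big)\mu(dx)=E_Q(f^*-f_{G_1})\to0 .$$

Finally, let $r_t=f^*(X_t)-f_{I_t}(X_t)$ and $b>0$. The conditional mean of $\min(r_t,b)$ given the past is at most $\int(f^*-f_{g_t})\,d\mu+\ell b\pi_t$. The strong laws for bounded martingale differences and for i.i.d. variables yield

$$\limsup_n\frac1n\sum_{t\le n}r_t\le\int_{\{\Delta>b\}}\Delta\,d\mu\quad\text{a.s.}$$

Let $b\to\infty$. □

**6. Allocation with nested histogram estimates.** The following is our main result.

THEOREM 2. *Let $\delta_\pi$ use nested histograms.*

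(a) *Let $c=\infty$. The rule is strongly universally consistent if and only if*

$$h_n\to0,\qquad nh_n^d\to\infty,\qquad\sum_n\pi_n=\infty .$$

*It is strongly consistent for every i.i.d. problem with atomless $\mu$ if and only if the first two conditions hold. This includes the greedy rule.*

(b) *Let $c<\infty$. Suppose that $\pi_n$ is nonincreasing, $h_n\to0$ and $nh_n^d\ge n^\alpha$ for some $\alpha\in(0,1)$ and all large $n$. The rule is strongly universally consistent if and only if*

$$\sum_n\pi_nh_n^d=\infty .$$

REMARK 3. Take $h_n^d\asymp n^{-a}$ and $\pi_n$ proportional to $n^{-b}$, with $0<a<1$ and $b>0$. Condition (1) reads $a+2b<1$. The exact condition is $a+b\le1$ for finite $c$, and $b\le1$ for $c=\infty$. For $c=\infty$ and atomless covariates there is no restriction on $b$.

REMARK 4. The sufficiency proofs use the cubes only through nestedness and (2) and (3) below. They therefore apply to any covariate space with a countably generated $\sigma$-field, for instance a separable metric space. One uses the partition formed by the first $j_n$ generating sets, with $j_n$ nondecreasing, and reads $2^{-j_n}$ for $h_n^d$.

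The proof occupies the rest of this section. In Sections 6.1–6.4 we assume that $h_n\to0$ and $nh_n^d\to\infty$, and that $\sum\pi_n=\infty$ if $\mu$ has atoms. By Fubini's theorem, a statement proved almost surely for each fixed $x$, or each fixed $(U_j)$, holds almost surely for almost all of them. We use this without further comment.

6.1. *Generations and clocks.* Put $m_n(x)=\mu(A_n(x))$. The set of $x$ with $m_n(x)<ah_n^d$ for some $n$ is a disjoint union of maximal cells with this property, so its measure is at most $a$. Hence, for $\mu$-a.e. $x$, there is $a(x)>0$ such that

$$m_n(x)\ge a(x)h_n^d\quad\text{for all }n. \tag{2}$$

By martingale convergence, for $\mu$-a.e. $x$,

$$E(\varphi(Y_i)\mid X\in A_n(x))\to E(\varphi(Y_i)\mid X=x) \tag{3}$$

whenever $\varphi(y)$ is $y$, $|y|1_{\{|y|>b\}}$ or $1_{\{y\ge b\}}$ with $b$ rational. We discard the exceptional null sets.

Let $\mathcal X_0=\{x:m_n(x)\to0\}$; the remaining points are atoms. For $x\in\mathcal X_0$, define the *generation* $k_n(x)$ by

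$$2^{-k_n(x)-1}<m_n(x)\le2^{-k_n(x)} .$$

Let $\mathcal C_k(x)=\{A_n(x):k_n(x)=k\}$. If this family is nonempty, let $B_k(x)$ be its largest member. If it is empty, all events indexed by $(k,x)$ below are taken to be empty. By nestedness, $B_k(x)$ and $B_k(x')$ are equal or disjoint.

For $x\in\mathcal X_0$ put

$$s_n(x)=\max\big(1,\ \min\{t:k_t(x)=k_n(x)\}-1\big),$$

and at atoms put $s_n(x)=n$. Then $s_n(x)$ is nondecreasing and tends to infinity. Since $tm_t(x)\to\infty$ by (2),

$$s_n(x)2^{-k_n(x)}\to\infty,\qquad x\in\mathcal X_0. \tag{4}$$

For $\xi\in\mathcal X_0$ write $k(j)=k_{T_j}(\xi)$. This is nondecreasing in $n$ and tends to infinity. Moreover, $k(j+1)<k(j)$ for all large $n$.

Let $\Pi_1,\dots,\Pi_\ell$ be independent Poisson processes of points $(v,x,y)$, $v>0$, with intensities $dv\otimes P_i$, where $P_i$ is the law of $(X,Y_i)$. By Lemma 1, the experiment can be constructed so that the data of arm $i$ before round $n$ are the points of $\Pi_i$ with $v\le V_{i,n}(x)$. Here

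$$V_{i,n}(x)=\sum_{t<n}\tau_t\,p_{i,t}(x),$$

and each $\tau_t$ is standard exponential and independent of the earlier rounds. The martingale strong law gives, for each $x$, almost surely for large $n$,

$$\frac\kappa2w_{i,n}(x)-O(1)\le V_{i,n}(x)\le2n, \tag{5}$$

$$V_{i,n}(x)\ge\frac\kappa2\sum_{t<n}\pi_t\qquad\text{if }\sum_t\pi_t=\infty. \tag{6}$$

Nestedness makes the clock $V_{i,n}$ constant on each current cell. Thus $\hat f_{i,n}(x)$ is the average of $y$ over the points of $\Pi_i$ in the *box* $(0,V_{i,n}(x)]\times A_n(x)$. The past decisions affect the estimate only through the length of this box.

6.2. *Verification of Assumption* A. Fix $\epsilon>0$. Call a box *accurate* for $(i,x)$ if it contains a point of $\Pi_i$ and its average is within $\epsilon$ of $f_i(x)$. For an integer $K\ge2$, let $F_{i,k}(x)$ be the event that some box $(0,v]\times A$ with $A\in\mathcal C_k(x)$ and $v\ge K2^k$ is not accurate. We claim that

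$$\beta_K(x):=\max_i\limsup_kP(F_{i,k}(x))\to0\qquad\text{as }K\to\infty. \tag{7}$$

Take $\lambda$ small in terms of $\epsilon$ and the $f_i(x)$. Then take $b$ so that $E(|Y_i|1_{\{|Y_i|>b\}}\mid X=x)<\lambda^2$ for all $i$. Lemma 2 and (3) give $\beta_K(x)\le256b^2/(\lambda^2K)+\lambda$, which proves (7).

Now let $O_k(x)$ be any events, jointly measurable in $x$ and the outcome, such that $O_k(x)$ is determined by the Poisson points with covariate in $B_k(x)$. Then, almost surely,

$$\limsup_nQ\{\xi\in\mathcal X_0,\ O_{k(j)}(\xi)\text{ occurs}\}\le\int_{\mathcal X_0}\limsup_kP(O_k(x))\,\mu(dx). \tag{8}$$

To see this, put $Z_k(x)=1_{O_k(x)}-P(O_k(x))$. The variables $Z_k(x)$ and $Z_k(x')$ are uncorrelated unless $B_k(x)=B_k(x')$. Hence $E(\int_SZ_k\,d\mu)^2\le2^{-k}$ for every measurable $S\subset\mathcal X_0$. Apply Lemma 3 for fixed $(U_1,\dots,U_j)$, integrate over these variables, and use Fatou's lemma for the centering term.

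By (4) and (5), for $\xi\in\mathcal X_0$ and large $n$, the inequality $w_{i,T_j}\ge\eta s_{T_j}$ implies $V_{i,T_j}\ge K2^{k(j)}$. The event in Assumption A then implies $F_{i,k(j)}(\xi)$. By (8), the contribution of $\mathcal X_0$ is asymptotically at most $\int_{\mathcal X_0}\beta_K\,d\mu$, which tends to 0 by (7).

At an atom $x$, apply Lemma 2 to $\{A_n(x):n\ge n_0\}$, with $n_0$ fixed and large. The supremum $D$ in that lemma is monotone in $v_0$ and tends to 0 in probability as $v_0\to\infty$, hence almost surely. By (3) and (6), $\hat f_{i,n}(x)\to f_i(x)$ a.s. So atoms contribute nothing in the limit to either assumption, and Assumption A holds for every $c$.

6.3. *Verification of Assumption* B *when $c=\infty$.* Fix $i$ and $\epsilon$, and put $\theta=f_i(x)-\epsilon$. Let $H_k(x)$ be the event that, for some $A\in\mathcal C_k(x)$ and $v>0$, the sum of $y-\theta$ over the points of $\Pi_i$ in $(0,v]\times A$ is negative. Since $c=\infty$, the inequality $\hat f_{i,n}(x)<\theta$ implies $H_{k_n(x)}(x)$.

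There is $q(x)>0$ such that

$$P(H_k(x))\le1-q(x)\quad\text{for all large }k. \tag{9}$$

Indeed, choose $K_0$ with $\beta_{K_0}(x)<1/2$. For large $k$, with probability at least $1/2$, all the sums with $v\ge K_02^k$ are nonnegative. With probability at least $e^{-K_0}$, the box $(0,K_02^k]\times B_k(x)$ has no point with $y<\theta$. Conditioning on the latter event amounts to deleting such points, which can only increase the sums. Thus (9) holds with $q(x)=e^{-K_0}/2$.

We next make distant generations independent. Let $H'_k(x)$ be defined like $H_k(x)$, but using only the points with $v\in(2^k/K,K2^k]$. Let $O_k(x)$ be the union of $F_{i,k}(x)$ and the event that $(0,2^k/K]\times B_k(x)$ contains a point of $\Pi_i$. The events $H_k(x)$ and $H'_k(x)$ agree outside $O_k(x)$. Therefore

$$b_K(x):=\limsup_kP(H'_k(x))\le1-q(x)+\beta_K(x)+1/K .$$

Choose an integer $r$ with $2^r\ge K^2$. The ranges of $v$ used by generations at least $r$ apart are then disjoint.

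Fix $j\le L$. For a nonincreasing tuple $\mathbf k=(k_j,\dots,k_L)$, put

$$Z_{\mathbf k}(x)=b_K(x)^{j-1}\big(1_{H'_{k_j}(x)}-P(H'_{k_j}(x))\big)\prod_{a=j+1}^L1_{H'_{k_a}(x)},$$

except that $Z_{\mathbf k}=0$ if $j<L$ and $k_j-k_{j+1}<r$. When $B_{k_j}(x)\ne B_{k_j}(x')$, the centered factor of $Z_{\mathbf k}(x)$ is independent of all the other factors of $Z_{\mathbf k}(x)Z_{\mathbf k}(x')$ jointly. Hence $E(\int_SZ_{\mathbf k}\,d\mu)^2\le2^{-k_j}$.

At most $(k+1)^L$ tuples start with $k$, so Lemma 3 applies to the index $(k(rj),k(r(j+1)),\dots,k(rL))$. Its entries are eventually at least $r$ apart. With $E_Q$ restricted to $\xi\in\mathcal X_0$, we obtain, almost surely,

$$\limsup_nE_Q\Big[b_K^{j-1}\prod_{a=j}^L1_{H'_{k(ra)}}\Big]\le\limsup_nE_Q\Big[b_K^{j}\prod_{a=j+1}^L1_{H'_{k(ra)}}\Big].$$

Iterating over $j$ and applying (8) to $O_k$ gives

$$\limsup_nQ\{\hat f_{i,T_j}<f_i-\epsilon\text{ for all }j\le rL\}\le\int_{\mathcal X_0}\big(b_K^L+L\beta_K+L/K\big)\,d\mu .$$

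As $K\to\infty$, the upper limit of the right side is at most $\int_{\mathcal X_0}(1-q)^L\,d\mu$. This tends to 0 as $L\to\infty$. Summing over $i$ proves Assumption B, and Theorem 1 gives sufficiency in (a).

6.4. *Verification of Assumption* B *when $c<\infty$.* Assume the hypotheses of (b) and $\sum\pi_nh_n^d=\infty$. Fix $x\in\mathcal X_0$, and let $w_n^*$ be the largest $w_{i,n}(x)$ among the arms that are optimal at $x$. It suffices to prove that, for $\mu$-a.e. such $x$, almost surely,

$$w_n^*\ge n^{1-\alpha/2}\quad\text{for all large }n. \tag{10}$$

Indeed, $2^{k_n(x)}=O(n^{1-\alpha})$ by (2). So (5) and (10) show that some optimal arm eventually has $V_{i,n}(x)\ge K2^{k_n(x)}$. Then (7) and (8) give Assumption B, already with $L=1$.

If all arms are optimal at $x$, (10) is trivial. Otherwise, take a rational $\epsilon>0$ such that every inferior arm has mean below $f^*(x)-2\epsilon$. Constants below may depend on $x$. We first show that optimal arms take the lead infinitely often, and then that they keep it.

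*Taking the lead.* Let $N$ run through the powers of 2. By (2), the rounds in $(N,2N]$ belong to $O(\log N)$ generations. One of these, say $k'_N$, accounts for at least a constant times $N/\log N$ rounds. Fix an optimal arm $i$, and put $\theta=f^*(x)-\epsilon$ and $S_N=(\kappa/2)\sum_{t\le N}\pi_t$. Let $R_N$ be the event that $\Pi_i$ has a point with $y\ge\theta$ in

$$(S_{N/2},S_N]\times A_{2N}(x).$$

The events $R_N$ are independent. By (3), applied at a rational number between $\theta$ and $f^*(x)$, the probability $P(Y_i\ge\theta\mid X\in A_{2N}(x))$ stays bounded away from 0. The expected number of such points is therefore at least a constant times $N\pi_Nh_{2N}^d$. Since $\pi_n$ and $h_n$ are nonincreasing, Cauchy condensation gives $\sum_NP(R_N)=\infty$.

Fix $K$ with $\beta_K(x)<1/2$. Let $R'_N$ be the event that $R_N$ occurs, that $H_{k'_N}(x)$ fails for arm $i$, and that $F_{i',k'_N}(x)$ fails for every inferior arm $i'$. Conditioning on $R_N$ can be realized by adding points with $y\ge\theta$, and this cannot cause $H_{k'_N}(x)$. By (9) and the independence of the arms, $P(R'_N)\ge2^{-\ell}q(x)P(R_N)$ for large $N$. Also, $P(R'_N\cap R'_M)\le P(R_N)P(R_M)$ for $N\ne M$.

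The lemma of Kochen and Stone (1964) states that, if $\sum_jP(E_j)=\infty$, then

$$P(E_j\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{j\le n}P(E_j)\big)^2}{\sum_{j,j'\le n}P(E_j\cap E_{j'})}.$$

Thus $R'_N$ occurs infinitely often with positive probability. For every $n$, this event depends only on the points with covariate in $A_n(x)$, and these cells decrease to a null set. By Kolmogorov's zero–one law, its probability is 1.

Suppose that $R'_N$ occurs with $N$ large, and consider the rounds of generation $k'_N$ in $(N,2N]$. By (6), the box of arm $i$ is nonempty in these rounds, so its estimate is at least $\theta$. An inferior arm can then lead only while its clock is below $K2^{k'_N}$. By (5), this accounts for $O(N^{1-\alpha})$ rounds. Hence there is $c_1>0$ such that, almost surely,

$$w^*_n\ge c_1n/\log n\quad\text{for infinitely many }n. \tag{11}$$

*Keeping the lead.* Put $n_j=\lceil2^{(1+\alpha/4)^j}\rceil$. Call a round $t\in(n_j/2,n_j]$ *reliable* if all boxes $(0,v]\times A_t(x)$ with $\kappa n_j^{1-\alpha/2}/3\le v\le2n_j$ are accurate for all arms.

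The probability that $(0,2n_j]\times A_t(x)$ has a point of $\Pi_i$ with $|y|>n_j$ is at most $2n_jP(|Y_i|>n_j\mid X\in A_t(x))$. Apply Lemma 2 to the single cell $A_t(x)$ and the reward $Y_i1_{\{|Y_i|\le n_j\}}$, with $b=n_j^{\alpha/8}$. Using (2) and (3), we get, for large $j$,

$$P(t\text{ is not reliable})\le C(x)\Big[n_j^{-\alpha/4}+\sum_iE\big(\psi_j(Y_i)\mid X\in A_t(x)\big)\Big],$$

where

$$\psi_j(y)=|y|1_{\{n_j^{\alpha/8}<|y|\le n_j\}}+n_j1_{\{|y|>n_j\}} .$$

The doubly exponential growth of $n_j$ gives $\sum_j\psi_j(y)\le C_\alpha(1+|y|)$. Average the bracket over $t\in(n_j/2,n_j]$ and sum over $j$. The result has a finite $\mu$-integral, so it is finite for a.e. $x$. By Markov's inequality and the Borel–Cantelli lemma, almost surely, at least $n_j/4$ rounds in $(n_j/2,n_j]$ are reliable for all large $j$.

Suppose now that $j$ is large and

$$w_t^*\ge n_j^{1-\alpha/2}\quad\text{for all }t>n_j/2. \tag{12}$$

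In a reliable round, some optimal arm then has an accurate estimate, by (5). So an inferior arm $i'$ can lead only if $w_{i',t}(x)<n_j^{1-\alpha/2}$, which happens in $o(n_j)$ rounds. Since $(1+\alpha/4)(1-\alpha/2)<1$, it follows that

$$w_t^*\ge n_j/(5\ell)\ge n_{j+1}^{1-\alpha/2}\quad\text{for all }t>n_j .$$

This gives (12) for $j+1$, and it gives the inequality in (10) on $(n_j,n_{j+1}]$.

To start the induction, take a large $n$ satisfying (11) and the least $j$ with $n_j\ge2n$. Then $n_j^{1-\alpha/2}=o(n/\log n)$, so (12) holds. This proves (10), and with it sufficiency in (b).

6.5. *Necessity.* The following examples have bounded rewards. It is therefore enough to show that the expected average regret does not tend to 0.

If $h_n\not\to0$, the partition is eventually constant. Take $\mu$ uniform. Let arm 1 pay 1 on one half of each final cell and 0 on the other half, and let the other arms do the opposite. The expected regret is eventually $1/2$ in each round.

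Suppose that $nh_n^d\le C$ for infinitely many $n$. Take $\mu$ uniform, let arm 1 pay 0 and let the other arms pay 1. For large such $n$ and $n<t\le2n$, the cell of $X_t$ contains no earlier covariate with probability $(1-h_t^d)^{t-1}\ge e^{-4C}$. In that case arm 1 leads. The expected regret up to round $2n$ is at least $\kappa e^{-4C}n$.

If $\sum\pi_n<\infty$, let $\mu$ be a point mass. Let arm 1 pay 0 or 3 with equal probabilities, and let the others pay 1. With probability $\frac12\prod_{t>\ell}(1-\pi_t)>0$, arm 1 pays 0 in round 1 and is never pulled again.

Finally, suppose that $c<\infty$ and $\sum\pi_nh_n^d<\infty$. Take $\mu$ uniform. Let arm 2 pay $c-1$ or $c+5$ with equal probabilities, and let the others pay $c+1$. Fix $x$, and suppose that arm 2 pays $c-1$ in round 2. Until it is pulled again with $X_t\in A_t(x)$, we have $\hat f_{2,t}(x)\le c\le\hat f_{1,t}(x)$, so it does not lead in that cell. With probability at least $\frac12\prod_{t>\ell}(1-\pi_th_t^d)>0$, arm 2 therefore never leads at $x$ after round $\ell$. Integrating over $x$ shows that the expected regret is linear. Theorem 2 is proved. □

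**7. Allocation with general histogram and nearest neighbor estimates.** Without nestedness the clocks vary within a cell, and the preceding argument does not apply. Randomization is nevertheless unnecessary under the following assumptions, which are implied by those of Yang and Zhu (2002).

ASSUMPTION 1. Each $f_i$ is continuous on $[0,1]^d$.

ASSUMPTION 2. The law $\mu$ has a density lying between two positive constants.

ASSUMPTION 3. The errors $e_{i,t}=Y_{i,t}-f_i(X_t)$ are independent of the covariates, and $\sup_{i,t}E\exp(\lambda_0|e_{i,t}|)<\infty$ for some $\lambda_0>0$.

THEOREM 3. *Let Assumptions* 1–3 *hold. Use either histograms with arbitrary widths satisfying $h_n\to0$ and $nh_n^d\to\infty$, or nearest neighbors with $N_n\to\infty$ and $N_n\log n/n\to0$. Then $\delta_\pi$ is strongly consistent in each of the following cases:*

(a) *$c\ge\max_xf^*(x)$, with any $\pi_n\to0$, including $\pi_n\equiv0$;*

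(b) *$c$ is arbitrary and $h_n^d\sum_{t<n}\pi_t\to\infty$, where $h_n^d$ is read as $N_n/n$ for nearest neighbors.*

For decreasing $\pi_n$, condition (1) implies the condition in (b).

PROOF. Write $|S|$ for the Lebesgue measure of $S$. For histograms, let $J_n(x)=\{t\ge1:X_t\in A_n(x)\}$, $\mathcal N_n=\varnothing$ and $C=\sqrt d$. For nearest neighbors, take $h_n$, $\mathcal N_n$ and $C$ from Lemma 5, and let $J_n(x)$ index those of the $N_n$ neighbors that lie within $Ch_n$ of $x$. In both cases, for $x\notin\mathcal N_n$, the estimate uses the rounds $t<n$ in $J_n(x)$, and these include all $t<n$ with $X_t\in A_n(x)$.

Take $s_n=\max(1,\min\{t:h_t\le2h_n\}-1)$. Then $s_nh_n^d\to\infty$, the $T_j$ are independent of $\xi$, and eventually $h_{T_{j+1}}>2h_{T_j}$.

Fix $i$, $\epsilon$, $K$, $L$ and $\gamma\in(0,1)$. List the errors of the rounds in $J_n(x)$ in which arm $i$ is pulled, in order of time. Call $(n,x)$ *irregular* if, for some $N\ge K$, the mean of the first $N$ errors exceeds $\epsilon/2$ in absolute value. Call it *unlucky* if, for some $N\le K$, this mean is below $-\epsilon/2$.

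*Irregular points.* Choose $\lambda>0$ with $E\exp(\pm\lambda e_{i,t})\le e^{\lambda\epsilon/4}$ for all $t$, and put $\rho=e^{-\lambda\epsilon/4}$. If $N$ errors with sum $\Sigma$ have been listed by round $t$, let

$$W_t^{(a)}(n,x)=\min\big\{1,\ \rho^{(a-N)_+}e^{-\lambda(\Sigma+N\epsilon/2)}\big\},$$

stopped when it reaches 1. Conditionally on all the covariates, this is a supermartingale starting at $\rho^a$. It reaches 1 if the mean of the first $N$ errors is below $-\epsilon/2$ for some $N\ge a$. Apply Lemma 4 to $W^{(K)}-\rho^K$, and also with the errors negated. This gives

$$|\{x:(n,x)\text{ is irregular}\}|\le2(\rho^K+\gamma), \tag{13}$$

except with probability at most $2\exp(-c_2\gamma^2h_n^{-d})$, where $c_2>0$ is a constant.

Bounds of this size are summable even over tuples of at most $L$ rounds whose last member is the latest and has the finest grid. For histograms the events depend only on the grids, and at most $m^L$ tuples end with width $1/m$. For nearest neighbors, at most $n^L$ tuples end with round $n$, and $h_n^{-d}/\log n\to\infty$. So (13), and likewise (15) below, hold almost surely for all sufficiently late rounds.

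*Sparse cells.* Fix a grid of width $1/m$. Let $\chi_t$ indicate that $I_t=i$ and that the cell of $X_t$ has fewer than $K$ earlier observations of arm $i$. Let $\bar\chi_t$ be its conditional mean given the earlier rounds. Then $\sum_t\chi_t\le Km^d$, and $\exp\{\sum_{t\le n}(\bar\chi_t/2-\chi_t)\}$ is a supermartingale. Hence $P(\sum_t\bar\chi_t>4Km^d)\le e^{-Km^d}$, which is summable in $m$.

Let $D_n$ be the union of the current cells with fewer than $K$ observations of arm $i$ before round $n$. It follows that, almost surely for large $n$,

$$\sum_{t<n}\int_{D_n}p_{i,t}\,d\mu\le4Kh_n^{-d}. \tag{14}$$

In particular, $\mu\{x\in D_n:w_{i,n}(x)\ge\eta s_n\}\le4K/(\kappa\eta s_nh_n^d)\to0$. Outside $D_n$, $\mathcal N_n$ and the irregular set, uniform continuity gives $|\hat f_{i,n}-f_i|\le\epsilon$ for large $n$. Since $K$ and $\gamma$ are arbitrary, Assumption A holds. In case (b), (14) gives $\mu(D_n)\to0$, so Assumption B holds as well.

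*Unlucky points.* Consider case (a). For large $n$ and $x\notin\mathcal N_n$, the inequality $\hat f_{i,n}(x)<f_i(x)-\epsilon$ forces $(n,x)$ to be unlucky or irregular. Take rounds $t_1<\dots<t_L$ with $h_{t_{j+1}}\le2^{-r}h_{t_j}$. Let $\Omega_j$ be the set of $x$ for which $(t_1,x),\dots,(t_j,x)$ are all unlucky, with $\Omega_0=[0,1]^d$.

Fix $j$. Let $\sigma(x)$ be the first round by which the listed errors show that $x\in\Omega_{j-1}$. This is a stopping time, equal to 0 when $j=1$. Call $x$ *fresh* if $\sigma(x)<\infty$ and $J_{t_j}(x)$ contains no pull of arm $i$ up to round $\sigma(x)$. Consider the process that equals $W^{(1)}_t(t_j,x)-\rho$ when $x$ is fresh and $t>\sigma(x)$, and 0 otherwise. It is a supermartingale, so Lemma 4 gives

$$|\{x\in\Omega_j:x\text{ is fresh}\}|\le\rho|\Omega_{j-1}|+\gamma. \tag{15}$$

Now let $x\in\Omega_{j-1}$ be a point that is not fresh. Suppose that it lies outside $\mathcal N_{t_1},\dots,\mathcal N_{t_{j-1}}$ and farther than $Ch_{t_j}$ from the cell boundaries of the corresponding grids. Let $(t_a,x)$, $a<j$, be a pair that became unlucky in round $\sigma(x)$. At that time $J_{t_a}(x)$, and hence the cell $A_{t_a}(x)$, held at most $K$ pulls of arm $i$. So $x$ lies within $Ch_{t_j}$ of one of the first $K$ observations of arm $i$ in a cell of that grid. For each $a$, such points have measure at most $K(2Ch_{t_j}/h_{t_a})^d$. The excluded boundary strips have measure $O(L2^{-r})$.

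Consequently, for a constant $C'$,

$$|\Omega_j|\le\rho|\Omega_{j-1}|+\gamma+C'KL2^{-r}+o(1)\qquad\text{as }t_1\to\infty .$$

Apply this with $(t_1,\dots,t_L)=(T_{rL},\dots,T_r)$ and add the irregular sets. If $\bar p$ bounds the density, then

$$\limsup_nQ\{\hat f_{i,T_j}<f_i-\epsilon\text{ for all }j\le rL\}\le\bar p\big[\rho^L+L(2\rho^K+3\gamma+C'KL2^{-r})\big].$$

Choosing $L$, then $K$ and $\gamma$, and then $r$ makes the bound arbitrarily small. Thus Assumption B holds, and Theorem 1 applies. □

**8. Conclusions.** Consistent allocation does not require consistent estimation of every arm. With nested histograms, the randomization needed for universal consistency depends on how empty cells are treated. If untried arms are ranked first, randomization is needed only for atoms, and $\sum\pi_n=\infty$ is the exact condition. With a finite default value, the exact condition is $\sum\pi_nh_n^d=\infty$ under the hypotheses of Theorem 2(b).

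Three questions are not settled here. We have not found the exact condition for a finite default value when $nh_n^d$ grows more slowly than every power of $n$. The restriction $N_n\log n/n\to0$ in Theorem 3 comes from a union bound, and we do not know whether $N_n/n\to0$ would do. Dependent covariates are not covered.

## APPENDIX

**A.1. A Poisson construction of the experiment.** Let $\Pi_1,\dots,\Pi_\ell$ be as in Section 6.1, and put $V_{i,1}\equiv0$. In round $t$, compute the $p_{i,t}$ from the earlier rounds. Let $\tau_t$ be the least $\tau>0$ for which some $\Pi_i$ has a point with

$$V_{i,t}(x)<v\le V_{i,t}(x)+\tau p_{i,t}(x).$$

Take the index $i$ and the coordinates $x,y$ of this point as the arm, covariate and reward of round $t$. Put $V_{i,t+1}=V_{i,t}+\tau_tp_{i,t}$ for all $i$.

LEMMA 1. *The resulting arms, covariates and rewards have the same joint law as under $\delta_\pi$. Each $\tau_t$ is standard exponential and independent of the earlier rounds, including $\tau_1,\dots,\tau_{t-1}$.*

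PROOF. Suppose inductively that the shifted processes

$$\{(v-V_{i,t}(x),x,y):(v,x,y)\in\Pi_i,\ v>V_{i,t}(x)\}$$

are independent of the past and jointly distributed as the $\Pi_i$. Condition on the past. Where $p_{i,t}(x)>0$, divide the first coordinate by $p_{i,t}(x)$, and merge the processes. Since $\sum_ip_{i,t}=1$, the result is a unit rate Poisson process with i.i.d. marks $(i,x,y)$ of law $p_{i,t}(x)P_i(dx,dy)$. Its first point gives $\tau_t$ and the data of round $t$, with the required law.

By the strong Markov property, the process after $\tau_t$ is an independent copy. The points with $p_{i,t}(x)=0$ are untouched and independent of the others. Undoing the scaling completes the induction. □

**A.2. A maximal inequality for boxes.** Let $\Pi$ be a Poisson process with intensity $dv\otimes P$, where $P$ is the law of $(X,Y)$, $X\sim\mu$ and $E|Y|<\infty$. Let $N(A,v)$ be the number of points in $(0,v]\times A$, and let $\Sigma(A,v)$ be the sum of their rewards. Let $\mathcal C$ be a countable family of sets, totally ordered by inclusion, with largest member $B$ and with $\mu(A)\ge\mu(B)/2>0$ for all $A\in\mathcal C$. For $v_0>0$ put

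$$D=\sup_{A\in\mathcal C,\ v\ge v_0}\left\{\left|\frac{N(A,v)}{v\mu(A)}-1\right|+\left|\frac{\Sigma(A,v)}{v\mu(A)}-E(Y\mid X\in A)\right|\right\}.$$

LEMMA 2. *Let $b\ge1$, $\lambda>0$ and $r=E(|Y|1_{\{|Y|>b\}}\mid X\in B)$. Then*

$$P(D>6\lambda+2r)\le\frac{128b^2}{\lambda^2v_0\mu(B)}+\frac r\lambda .$$

PROOF. For $|\varphi|\le b$, let $M(A,v)$ be the centered sum of $\varphi(y)$ over the box. It is a martingale in $v$, and it has independent centered increments along $\mathcal C$. Apply Doob's inequality in each parameter, as in Cairoli (1970), first to finite subfamilies of $\mathcal C$. This gives

$$E\sup_{A\in\mathcal C,\ v\le u}M(A,v)^2\le16b^2u\mu(B).$$

Summing over dyadic ranges of $v$ yields

$$E\sup_{A\in\mathcal C,\ v\ge v_0}\left(\frac{M(A,v)}{v\mu(B)}\right)^2\le\frac{64b^2}{v_0\mu(B)} .$$

Use this and Markov's inequality with $\varphi=1$ and with $\varphi(y)=y1_{\{|y|\le b\}}$.

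Next, let $\Gamma(v)$ be the sum of $|y|1_{\{|y|>b\}}$ over $(0,v]\times B$. Then $\Gamma(v)/(v\mu(B))$ is a nonnegative reverse martingale with mean $r$. Its supremum exceeds $\lambda$ with probability at most $r/\lambda$. Outside the three exceptional events, $D\le2(3\lambda+r)$. □

**A.3. Almost sure averaging over the covariate space.** Let $\Lambda$ be countable. For $\lambda\in\Lambda$, let $Z_\lambda(x)$, $x\in\mathcal X_0$, be a jointly measurable random field with $|Z_\lambda|\le1$. Let $\lambda_n:\mathcal X_0\to\Lambda$ be nonrandom and measurable. Suppose that every set $\{n:\lambda_n(x)=\lambda\}$ is a finite, possibly empty, interval. This holds when $\lambda_n(x)$ is a tuple of nondecreasing sequences tending to infinity.

LEMMA 3. *Suppose that $E(\int_SZ_\lambda\,d\mu)^2\le\rho_\lambda$ for every measurable $S\subset\mathcal X_0$, where $0<\rho_\lambda\le1$ and $\sum_\lambda\rho_\lambda^{1/3}<\infty$. Then*

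$$\int_{\mathcal X_0}Z_{\lambda_n(x)}(x)\,\mu(dx)\to0\quad\text{a.s.}$$

PROOF. Put $S_{\lambda,n}=\{x:\lambda_n(x)=\lambda\}$. Each $x$ enters and leaves this set at most once, so $\sum_n\mu(S_{\lambda,n}\triangle S_{\lambda,n+1})\le2$. For $0<\gamma\le1$, we can therefore select at most $3/\gamma$ of these sets so that every other one differs from a selected set by measure at most $\gamma$. Taking $\gamma=\rho_\lambda^{1/3}$ gives

$$E\sup_n\Big|\int_{S_{\lambda,n}}Z_\lambda\,d\mu\Big|\le\gamma+\sqrt{3\rho_\lambda/\gamma}\le3\rho_\lambda^{1/3}.$$

These suprema are thus almost surely summable over $\lambda$. For each fixed $\lambda$, $\mu(S_{\lambda,n})\to0$. Dominated convergence in $\lambda$ finishes the proof. □

**A.4. An inequality for local supermartingales.** Fix the covariates and $0<b\le1/3$, and put $m=\lfloor1/(3b)\rfloor$. Let $Z_t(x)$, $x\in[0,1]^d$, be jointly measurable supermartingales in a common filtration, starting at 0 and bounded by 1 in absolute value. Suppose that $Z_t(x)=Z_{t-1}(x)$ unless $\|X_t-x\|\le b$.

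LEMMA 4. *For $0<\gamma\le1$,*

$$P\Big(\int Z_\infty(x)\,dx>\gamma\Big)\le\exp(-\gamma^2m^d/4).$$

PROOF. Put $a=\gamma/2$. For $z\in[0,1/m)^d$, consider the lattice $\mathcal L_z=z+\{0,\dots,m-1\}^d/m$. In each round, at most one of the processes indexed by $\mathcal L_z$ changes. Hence $\prod_{x\in\mathcal L_z}(1+aZ_t(x))$ is a positive supermartingale. Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$,

$$E\exp\Big(a\sum_{x\in\mathcal L_z}Z_\infty(x)\Big)\le e^{a^2m^d}.$$

Averaging over $z$ and using Jensen's inequality gives the same bound for $E\exp(am^d\int Z_\infty\,dx)$. Now apply Markov's inequality. □

**A.5. Comparing nearest neighbors with cells.**

LEMMA 5. *Let Assumption* 2 *hold, and let $N_n\to\infty$ and $N_n/n\to0$. There are constants $C_0,C$ and sets $\mathcal N_n$, determined by the covariates, with $|\mathcal N_n|\to0$ a.s., such that the following holds with $h_n=1/\lceil(C_0n/N_n)^{1/d}\rceil$. For large $n$ and $x\notin\mathcal N_n$, the $N_n$ nearest neighbors of $x$ include all earlier covariates in $A_n(x)$ and lie within $Ch_n$ of $x$.*

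PROOF. Call a cell atypical if its count among $X_1,\dots,X_{n-1}$ is less than half, or more than twice, its expectation. If a fraction $\gamma$ of the cells err in the same direction, so does their union, whose probability is at least a constant times $\gamma$. There are $2^{h_n^{-d}}=e^{o(n)}$ possible unions. Chernoff's bound and the Borel–Cantelli lemma therefore show that the fraction of atypical cells tends to 0 a.s.

Let $\mathcal N_n$ consist of the points within $Ch_n$ of an atypical cell. Then $|\mathcal N_n|\to0$ a.s. For large $n$, the count of a typical cell lies between two fixed positive multiples of $N_n/C_0$.

Take $x\notin\mathcal N_n$. The ball of radius $\sqrt d\,h_n$ about $x$ contains $A_n(x)$ and meets a bounded number of cells. It holds fewer than $N_n$ covariates if $C_0$ is large. Given $C_0$, choose $C\ge\sqrt d$ so large that the ball of radius $Ch_n$ contains enough whole cells to hold $N_n$ covariates. □

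## REFERENCES

ARYA, S. and YANG, Y. (2020). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. *Statist. Probab. Lett.* **164** 108818.

BASTANI, H., BAYATI, M. and KHOSRAVI, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Sci.* **67** 1329–1349.

BAYATI, M., HAMIDI, N., JOHARI, R. and KHOSRAVI, K. (2020). Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. In *Advances in Neural Information Processing Systems* **33**.

BLANCHARD, M., HANNEKE, S. and JAILLET, P. (2023). Contextual bandits and optimistically universal learning. arXiv:2301.00241.

CAIROLI, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV. Lecture Notes in Math.* **124** 1–27. Springer, Berlin.

DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

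GUR, Y., MOMENI, A. and WAGER, S. (2022). Smoothness-adaptive contextual bandits. *Oper. Res.* **70** 3198–3216.

HU, Y., KALLUS, N. and MAO, X. (2022). Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Oper. Res.* **70** 3261–3281.

KANNAN, S., MORGENSTERN, J., ROTH, A., WAGGONER, B. and WU, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *Advances in Neural Information Processing Systems* **31**.

KOCHEN, S. and STONE, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

KURTZ, T. G. (1980). Representations of Markov processes as multiparameter time changes. *Ann. Probab.* **8** 682–715.

MANDELBAUM, A. (1987). Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.* **15** 1527–1556.

PERCHET, V. and RIGOLLET, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* **41** 693–721.

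QIAN, W. and YANG, Y. (2016). Kernel estimation and model combination in a bandit problem with covariates. *J. Mach. Learn. Res.* **17** 1–37.

RIGOLLET, P. and ZEEVI, A. (2010). Nonparametric bandits with covariates. In *Proceedings of the 23rd Conference on Learning Theory*. arXiv:1003.1630.

SLIVKINS, A., XU, Y. and ZUO, S. (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

YANG, Y. and ZHU, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.* **30** 100–121.
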